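# Near-Optimal Best Move Identification with Few Proof Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many leaves of a minimax tree must be explored to identify the best move from noisy leaf evaluations, in the fixed confidence setting with vanishing risk. The optimal allocation of samples is known to be sparse at depth two. We show that in deep trees sparsity fails at the optimum but holds arbitrarily close to it. In the regular tree with branching factor $\kappa$ and depth $d$, an optimal learner may have to spread its samples over $\kappa^{(1-o(1))d}$ leaves. Yet in every tree a learner can come within a factor $1+\epsilon$ of the optimum while concentrating on $\exp(\tilde O(\epsilon^{-2}))$ proof sets per move, whatever the size, shape and payoffs of the tree. We also show that $\exp(\Omega(\epsilon^{-2}))$ proof sets can be necessary, even in binary trees. If transpositions are allowed, no such bound exists.

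## 1. Introduction

Consider a learner who must find the best first move in a minimax tree whose leaf values are observed with noise. Without noise, about $\kappa^{d/2}$ of the $\kappa^d$ leaves of a regular tree certify the best move (Knuth and Moore, 1975). We ask whether a learner who uses as few noisy samples as possible can be equally selective.

The noisy problem was studied by Teraoka et al. (2014) and, at depth two, by Garivier et al. (2016). Huang et al. (2017) and Kaufmann and Koolen (2017) gave algorithms for any depth, and a lower bound that takes the form of an optimization over allocations of samples. In their closing discussion, Huang et al. ask whether all leaves need to be explored. They note that their lower and upper bounds scale as $\kappa^{d/2}$ and $\kappa^d$, and they give a depth-two example in which the lower bound ignores most leaves. Kaufmann and Koolen proved that at depth two the optimal allocation needs only the leaves under the best move and one leaf under each other move. They suggested that this could lead to an optimal form of stochastic pruning.

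To our knowledge, the only published result of this kind for deeper trees is due to Nameki et al. (2026). It concerns the simpler task of comparing the root value with a given threshold. There the optimal allocation lives on a single *proof set*, the set of leaves that one strategy of one player can reach. Best move identification must rule out a whole interval of thresholds at once, and different thresholds favour different proof sets.

We answer the question for trees of any depth. Our main result is that, in the worst case over trees and payoffs, the number of proof sets per move needed to come within a factor $1+\epsilon$ of the optimal sample complexity is
$$\exp\big(\tilde\Theta(\epsilon^{-2})\big).$$
Section 3 gives the lower bound, and shows that exact optimality can require $\kappa^{(1-o(1))d}$ leaves. Section 4 proves a sparsification theorem in an abstract setting. The difficulty there is to avoid any dependence on the depth: limiting the number of moves kept at each node gives a bound that multiplies across levels, and says nothing about binary trees. Section 5 specializes the theorem to minimax trees. For every fixed $\epsilon>0$, it gives a learner that concentrates on $O(\kappa^{\lceil d/2\rceil})$ leaves. Section 6 shows that the tree structure is necessary. Proofs are in the appendices.

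### 1.1 Notation

We write $[k]=\{1,\dots,k\}$ and $a_+=\max(a,0)$. For a vector $x$, $|x|$ is its $\ell_1$ norm, and its $k$-th entry is $x_k$ or $x(k)$. Inequalities between vectors hold entrywise, and $\preceq$ is the semidefinite order. The indicator vector of a set $I$ is $\mathbf 1_I$. A tilde over $O$ or $\Theta$ hides powers of $\log(1/\epsilon)$.

## 2. Problem setup

Fix a finite tree with leaves $[L]$ whose internal nodes are labelled max or min. The root is a max node with $K\ge2$ children, called moves. Given leaf means $\mu\in\mathbb R^L$, let $f_j(\mu)$ be the minimax value of move $j$. An *instance* is a vector $\mu$ with a unique best move. We number the moves so that $f_1(\mu)>f_2(\mu)\ge\dots\ge f_K(\mu)$.

A learner knows the tree and a risk $\delta$. It samples leaves sequentially, and a sample of leaf $i$ has law $\mathcal N(\mu_i,1)$. It stops after $T$ samples, of which $N_i$ come from leaf $i$, and returns a move $J$. It is *admissible* if, for every $\delta$ and every instance, it stops almost surely and errs with probability at most $\delta$.

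An *allocation* is a vector $n\in[0,\infty)^L$, and its *cost* is $|n|$. It is *feasible* for $\mu$ if
$$\sum_i n_i(\lambda_i-\mu_i)^2\ge1\qquad\text{for all }\lambda\text{ with } f_1(\lambda)\le\max_{j>1}f_j(\lambda).\tag{1}$$
Let $T^*(\mu)$ be the least cost of a feasible allocation. Huang et al. (2017, Theorem 1) show that admissible learners satisfy $\mathbb E T\ge2T^*(\mu)\log(1/(4\delta))$.

A feasible allocation is *$\epsilon$-optimal* if its cost is at most $(1+\epsilon)T^*(\mu)$. We study
$$L_\epsilon(\mu)=\text{the smallest support size of an $\epsilon$-optimal allocation}.$$
Likewise, a learner is *$\epsilon$-optimal at $\mu$* if $\limsup_{\delta\to0}\mathbb ET/(2\log(1/\delta))\le(1+\epsilon)T^*(\mu)$. It *concentrates on $m$ leaves* if the expected number of samples taken outside its $m$ most sampled leaves is $o(\log(1/\delta))$. These leaves may be random.

**Series–parallel trees.** In a *series–parallel tree*, each internal node is labelled series or parallel, and each leaf $i$ has an *efficiency* $a_i(\theta)\ge0$ that depends on a parameter $\theta$. The *evidence* of $n$ at a node $v$ with children $u$ is
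$$A_v(n,\theta)=\begin{cases}n_v\,a_v(\theta)&\text{if $v$ is a leaf},\\ \sum_u A_u(n,\theta)&\text{if $v$ is parallel},\\ \min_u A_u(n,\theta)&\text{if $v$ is series}.\end{cases}$$

**Definition 1 (Proof sets, cuts, width).** A *proof set* below $v$ is the set of leaves reached from $v$ by keeping one child of each parallel node and all children of each series node. A *cut* is defined with the two roles exchanged. The *width* of an allocation is the least number of proof sets that cover its support.

The evidence is the minimum of $\sum_{i\in B}n_ia_i(\theta)$ over the cuts $B$. Hence it is superadditive and positively homogeneous in $n$.

An instance defines two series–parallel trees:

- The *leader side* is the subtree of move 1. Its max nodes are parallel, its min nodes are series, and $a_i(\theta)=(\mu_i-\theta)_+^2$.
- The *rival side* is the root together with the subtrees of the other moves. Its max nodes are series, its min nodes are parallel, and $a_i(\theta)=(\theta-\mu_i)_+^2$.

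Write $A$ and $A'$ for the evidence at their roots. A *critical set* is the union of one proof set from each side, so it contains one proof set per move. The width of an allocation in the game is the least number of critical sets that cover its support.

The *regular tree* has branching factor $\kappa$, depth $d$ and alternating levels. Its critical sets have $\kappa^{\lfloor d/2\rfloor}+(\kappa-1)\kappa^{\lceil d/2\rceil-1}\le2\kappa^{\lceil d/2\rceil}$ leaves.

We need three elementary facts. The first restates the proof-set form of the lower bound of Huang et al. The second underlies the recursion of Nameki et al.

**Lemma 1.** An allocation $n$ is feasible if and only if $A(n,\theta)+A'(n,\theta)\ge1$ for all real $\theta$. It suffices to check $\theta\in[f_2(\mu),f_1(\mu)]$.

**Lemma 2 (One threshold).** Fix $n$, $v$ and $\theta$. Some allocation on a single proof set below $v$ has evidence at least $A_v(n,\theta)$ at $\theta$, and costs no more than $n$ does below $v$.

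**Lemma 3.** Let $\mu,\mu'$ have the same best move and let $n$ be feasible for $\mu$. If $\rho=\sqrt{|n|}\,\|\mu-\mu'\|_\infty<1$, then $n/(1-\rho)^2$ is feasible for $\mu'$. In particular, $T^*$ is continuous.

## 3. Lower bound for minimax trees

**Theorem 4 (Lower bound).** For every $\kappa\ge2$ and $\gamma\in(0,1/2)$ there is a $c>0$ with the following property. For all $d\ge1$ and $\epsilon\ge0$, some instance on the regular tree satisfies
$$L_\epsilon(\mu)\ \ge\ c\,\min\big\{\kappa^{d/2}e^{c/\epsilon^2},\ \kappa^{(1-\gamma)d}\big\}.$$
For $\epsilon=0$ the first term is read as $+\infty$.

The construction uses gadgets that we call *pins*. A pin is cheapest when the evidence asked of it at several thresholds comes in prescribed proportions. The maximizer's choices move these proportions by a step of size $\eta$ in each of about $\eta^{-2}$ stages, and the steps average to zero. An allocation that splits evenly among the choices fits every pin. One that splits unevenly in a constant fraction of the stages loses a factor $1+\Omega(\eta)$. So for $\epsilon\ll\eta$, an $\epsilon$-optimal allocation must branch in almost every stage.

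The bound does not rely on ties among the means. By Lemma 3, limits of $\epsilon$-optimal allocations of converging instances are $\epsilon$-optimal. Hence $L_\epsilon$ is lower semicontinuous, and the bound holds on an open set of instances. It also applies to learners, even if they randomize which leaves they explore.

**Proposition 5.** If an admissible learner is $\epsilon$-optimal at $\mu$ and concentrates on $m$ leaves there, then $m\ge L_\epsilon(\mu)$.

## 4. Upper bound: General setting

**Theorem 6 (Sparsification).** Let $r\ge2$ be a power of two and let $\ell=\log_2(2r)$. Consider any series–parallel tree with parameter $k\in[r]$, efficiencies that are nondecreasing in $k$, and root evidence $A$. Suppose that $A(n,k)\ge k/r$ for all $k$. Then there is an allocation $\tilde n$ with
$$A(\tilde n,k)\ge\frac{k-2}{r}\ \text{ for all }k,\qquad|\tilde n|\le\Big(1+\frac1r\Big)|n|,\qquad\operatorname{width}(\tilde n)\le r(r+2)^{64r^2\ell^4}.$$

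The idea is to send the required evidence down the tree as a demand, which is copied at series nodes and split at parallel nodes. After normalization the demand is a bounded martingale, as in the splitting arguments of Aumann and Maschler (1995). Its total variance is bounded. However, this variance may be spread over any number of small splits, and each split can double the width.

We therefore split in advance, by adding Gaussian noise to the demand. By Carathéodory's theorem this multiplies the width by only $r+2$. A Gaussian is a mixture of shifted Gaussians with less variance in any chosen direction, and different children of a series node may choose different directions. So one advance split pays for all later splits, on all branches at once, until its variance is used up.

This decomposition is in the spirit of stochastic localization (Eldan, 2013). The covariance we use is that of the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011).

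## 5. Best move identification with few leaves

For $\epsilon\in(0,1]$, let $r$ be the least power of two with $r\ge11/\epsilon$. Let $W(\epsilon)$ be the width bound of Theorem 6 for this $r$. Then
$$\log W(\epsilon)=O\big(\epsilon^{-2}\log^5(2/\epsilon)\big).$$

**Theorem 7 (Upper bound).** Every instance on every minimax tree has an $\epsilon$-optimal allocation of width at most $W(\epsilon)$.

The learner below uses such an allocation without knowing $\mu$. It follows the explore-then-verify pattern of Karnin (2016). Let $\beta=2\log(1/\delta)$, and let $\beta'$ be the $(1-\delta/2)$-quantile of the $\chi^2_L$ distribution.

1. Sample every leaf $\lceil\sqrt\beta\rceil$ times. Let $\tilde\mu$ be the empirical means and $J$ their best move.
2. Among the cheapest feasible allocations for $\tilde\mu$ of width at most $W(\epsilon)$, let $n$ be the lexicographically first. If $|n|>\beta$, go to Step 4.
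3. Draw $N'_i=\lceil(1+\beta^{-1/8})^2\beta'n_i\rceil$ fresh samples of each leaf $i$ in the support of $n$, with means $\hat\mu_i$. Return $J$ if $\sum_iN_i'(\hat\mu_i-\lambda_i)^2>\beta'$ for every $\lambda$ under which $J$ is not the unique best move.
4. For $t=1,2,\dots$, draw $2^t$ fresh samples of every leaf. Return the empirically best move once its lead exceeds $2\sqrt{2^{1-t}\log(8Lt^2/\delta)}$.

**Proposition 8.** This learner is admissible, and it is $\epsilon$-optimal at every instance. In expectation, all but $o(\log(1/\delta))$ of its samples come from a union of $W(\epsilon)$ critical sets.

Theorems 4 and 7 together give the answer for regular trees.

**Corollary 9.** Fix $\kappa\ge2$. There are $c,C>0$ such that for all $\epsilon\in(0,1]$ and $d\ge\epsilon^{-2}$,
$$c\,\kappa^{d/2}e^{c\epsilon^{-2}}\ \le\ \max_\mu L_\epsilon(\mu)\ \le\ \kappa^{d/2}e^{C\epsilon^{-2}\log^5(2/\epsilon)}.$$
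In contrast, $\max_\mu L_0(\mu)=\kappa^{(1-o(1))d}$ as $d\to\infty$.

## 6. Discussion and Conclusions

**The two exponents.** Both growth rates that appear in Huang et al. (2017) describe how many leaves must be explored. The exponent is $d$ for exact asymptotic optimality, and it drops to $d/2$ as soon as any fixed relative slack is allowed.

**Transpositions.** Huang et al. expect shared leaves to save exploration. Sharing can indeed save samples, but the saving may be available only to allocations that are spread widely. With transpositions, several leaves carry the same terminal state. Allocations, condition (1) and critical sets then refer to terminal states.

**Proposition 10.** For all integers $w,s\ge2$ there is a game with transpositions and an instance with $T^*(\mu)\le6$, in which every feasible allocation of width at most $w$ costs at least $s$.

**Remaining gaps.** Our two bounds on the logarithm of the necessary width differ by a factor $\log^5(2/\epsilon)$. The results on learners are asymptotic in $\delta$, and our learner still takes $o(\log(1/\delta))$ samples of every leaf. We make no claim about the running time of Step 2.

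## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** By induction on the tree, $A(n,\theta)$ is the least value of $\sum_in_i(\lambda_i-\mu_i)^2$ over the leader side subject to $f_1(\lambda)\le\theta$. Likewise, $A'(n,\theta)$ is the least value over the rival side subject to $\max_{j>1}f_j(\lambda)\ge\theta$. The two sides share no leaves, and $\lambda$ appears in (1) exactly when both conditions hold for some $\theta$. This proves the first claim. The second follows because $A$ is nonincreasing in $\theta$ and vanishes at $f_1(\mu)$, while $A'$ is nondecreasing and vanishes at $f_2(\mu)$. ∎

**Proof of Lemma 2.** Use induction on the tree. At a series node, combine the allocations obtained for the children. At a parallel node, give the whole budget to the child with the largest ratio of evidence to cost, and rescale its allocation. ∎

**Proof of Lemma 3.** The first claim is the triangle inequality for the seminorm $(\sum_in_ix_i^2)^{1/2}$. Applying it in both directions gives continuity. ∎

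## Appendix B. Proofs for Section 3

We first prove Theorem 4. Choose an integer $h$ such that $r=\kappa^h$ satisfies $r^\gamma\ge8$. Let $q=(\kappa-1)\kappa^{h-1}$, so that $r/2\le q\le r$. Constants denoted by $C$ or $C_1$ depend only on $\kappa$ and $h$.

The construction has a small constant $\alpha\in(0,1)$, fixed in B.4, and integer parameters $M\ge1$ and $D\ge D_0$. Here $D_0$ is sufficiently large in terms of $\kappa,\gamma,h,\alpha$. Set
$$\eta=\alpha/\sqrt D,\qquad\theta_k=D^k,\qquad\Omega=(D+1)Mq^D.$$
In particular, $D\ge r$, $\eta\le1/(4r)$ and $1/D\le\alpha^2\eta$. We build an irregular tree first and make it regular in B.5.

### B.1 Pins

We use two kinds of *profiles* $b\in\mathbb R^r$, each with an associated mean $u_b$:

- a *pure* profile $b=\mathbf 1_{[l]}$ with $l\in[r]$ has $u_b=\theta_{l+1}$;
- a *mixed* profile $b=(1-x)\mathbf 1_{[k-1]}+x\mathbf 1_{[k]}$ with $2\le k\le r$ and $x\in[\frac14,\frac34]$ has $u_b=\theta_k/(1-\sqrt x)\in[2\theta_k,8\theta_k]$.

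In both cases, substitution shows that for all $j\in[r]$,
$$(u_b-\theta_j)_+^2\le u_b^2b_j,\qquad(u_b-\theta_j-1)_+^2\ge(1-4/D)\,u_b^2b_j.\tag{2}$$
A *bundle* with profile $b$ and weight $\omega\ge1$ is a min node over $\lceil\omega u_b^2|b|/(r-1)\rceil$ leaves of mean $u_b$. Since $u_b\ge D^2$, the number being rounded is at least $\omega D$.

Let $p$ be a probability vector on $[r]$ with entries in $[\frac1{2r},\frac3{2r}]$, and put $X(p)=\sum_lp_l\mathbf 1_{[l]}$. For $2\le k\le r$, *test $k$* is a max node over $r-1$ bundles of weight $\omega$. One has the mixed profile with index $k$ and $x=p_k/(p_{k-1}+p_k)$. The others have the pure profiles with $l\notin\{k-1,k\}$. The *pin* with direction $p$ and weight $\omega$ is a min node over tests $2,\dots,r$. Pins are placed on the leader side.

For $y\in\mathbb R^r$ write $(\nabla y)_k=y_k-y_{k+1}$, with $y_{r+1}=0$.

**Lemma 11.**

(i) For every $m\ge0$, some allocation on the pin costs at most $(1+1/D)\,\omega m|X(p)|$ and has evidence at least $(1-4/D)\,mX(p)_k$ at $\theta_k+1$, for all $k\in[r]$.

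(ii) Let $y\ge0$. An allocation on the pin with evidence at least $y_k$ at $\theta_k$ for all $k\in[r]$ costs at least
$$\omega\Big(|y|+\frac{|\nabla y-y_1p|}{4r^2}\Big).$$
If $y_1>0$, its support has at least $\omega$ leaves.

*Proof.* (i) In each test we can write $X(p)=\sum_bg_bb$. The coefficient $g_b$ is $p_{k-1}+p_k$ for the mixed profile and $p_l$ for the pure ones. Put $mg_b/u_b^2$ on each leaf of bundle $b$ and use (2).

(ii) In test $k$, let $g_b$ be $u_b^2$ times the smallest allocation to a leaf of bundle $b$, and let $z=\sum_bg_bb$. By (2), $z\ge y$. The test therefore costs at least
$$\frac{\omega|z|}{r-1}=\frac{\omega\,(|y|+|z-y|)}{r-1}.$$
Only the mixed profile contributes to entries $k-1$ and $k$ of $\nabla z$, so $(\nabla z)_k/p_k=(\nabla z)_{k-1}/p_{k-1}$. With $\rho_j=(\nabla y)_j/p_j$, this gives
$$|\rho_k-\rho_{k-1}|\le2r|\nabla(z-y)|\le4r|z-y|.$$
Since $y_1=\sum_jp_j\rho_j$ is an average of the $\rho_j$,
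$$|\nabla y-y_1p|=\sum_jp_j|\rho_j-y_1|\le\sum_{k=2}^r|\rho_k-\rho_{k-1}|.$$
Summing over the tests proves the cost bound. If $y_1>0$, some bundle lies entirely in the support. ∎

### B.2 The instance

**Leader side.** There are *stage nodes* for the stages $t=0,\dots,D$, all of them min nodes. The stage-0 node is move 1. Every stage node has a pin as one child, and at stage $D$ this is its only child.

At a stage $t<D$ the node has $\kappa-1$ further children. Each is the root of a complete alternating $\kappa$-ary tree of depth $2h-1$ that starts with a max level. The bottom nodes of these trees are the stage nodes of stage $t+1$. During one stage, the minimizer thus has $q$ sequences of choices and the maximizer has $r$. We index the latter by $j\in[r]$.

Each stage node $v$ has a direction $p_v$, which is the uniform vector $p^0$ at stage 0. Call $v$ *frozen* if $\|p_v-p^0\|_\infty\ge1/(4r)$. If $v$ is frozen, its successors keep the direction $p_v$. Otherwise, a successor reached by the maximizer's choice $j$ has direction
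$$p_v+\eta(\mathbf 1_{\{j\}}-p^0).$$
All entries stay in $[\frac1{2r},\frac3{2r}]$. The pin of a node $v$ at stage $t$ has direction $p_v$. Its weight is $Mq^{D-t}$, multiplied by $1+\eta$ if $v$ is frozen.

**Rival side.** Move 2 is a max node over $r$ *pieces*. Piece 1 is a leaf of mean $\theta_1$. Piece $k\ge2$ is a min node with two children. One is a leaf of mean $\theta_k$. The other is a max node over $\lceil\Omega(\theta_{r+1}+\theta_r)^2\rceil$ *far leaves* of mean $-\theta_{r+1}$.

Thus $f_2(\mu)=\theta_1<\theta_2\le f_1(\mu)$.

### B.3 A cheap allocation

We show that
$$T^*(\mu)\le\Omega\,(r+C\alpha^2\eta).\tag{3}$$
Give each pin of stage $t$ the allocation of Lemma 11(i) with $m=r^{-t}$. The directions of the successors of $v$ do not depend on the minimizer's choices, and their average over $j$ is $p_v$. By backward induction, a node $v$ of stage $t$ has evidence at least $(1-4/D)r^{-t}X(p_v)_k$ at $\theta_k+1$. With $X^0=X(p^0)$, the leader side therefore has evidence at least $(1-4/D)X^0_k$ at every $\theta\le\theta_k+1$.

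Under uniformly random choices of the maximizer, the directions form a martingale with steps of Euclidean length at most $\eta$. By Chebyshev's inequality at stage $D$, it freezes with probability at most $16r^2\eta^2D=16r^2\alpha^2$. The map $p\mapsto|X(p)|$ is linear and at most $r$. So the leader side costs at most
$$(1+1/D)\,\Omega\,(|X^0|+16r^3\alpha^2\eta).$$

In piece $k$, put $1$ on the leaf of mean $\theta_k$ and $(1-X_k^0)/\theta_{r+1}^2$ on each far leaf. Note that $X^0_1=1$. Piece $k$ then has evidence at least $1-X_k^0$ for all $\theta\ge\theta_1$, and at least $1$ for $\theta\ge\theta_k+1$. The rival side costs at most $2r+(1+3/D)\,\Omega\,(r-|X^0|)$.

Hence $A+A'\ge1-4/D$ for all $\theta\ge\theta_1$. Dividing the allocation by $1-4/D$ makes it feasible. Since $\Omega\ge D$ and $1/D\le\alpha^2\eta$, this proves (3).

### B.4 Cheap allocations are spread out

Let $n$ be $\alpha^2\eta$-optimal. By (3), $|n|\le\Omega(r+C\alpha^2\eta)$.

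Put $y^0_k=A(n,\theta_k)$ for $k\in[r]$. Since $A'(n,\theta_1)=0$, we have $y_1^0\ge1$. For $k\ge2$, piece $k$ needs evidence $1-y_k^0$ at $\theta_k$, and only its far leaves can supply it. So the rival side costs at least $\Omega(r-|y^0|)$.

Send $y^0$ down the leader side. Copy it at min nodes, and at max nodes split each entry in proportion to the children's evidence. Each node $v$ receives a vector $y_v\ge0$ with $y_v(k)\le A_v(n,\theta_k)$. For stage nodes, define
$$m_v=y_v(1),\qquad E_v=\nabla y_v-m_vp_v,\qquad\phi_v=|E_v|+\eta m_v\,\mathbb I\{v\text{ is frozen}\}.$$
By Lemma 11(ii), the pin of a node $v$ at stage $t$ costs at least $Mq^{D-t}(|y_v|+\phi_v/(4r^2))$.

Fix a sequence $\chi\in[q]^D$ of choices of the minimizer. The stage nodes consistent with $\chi$ form a complete $r$-ary tree $\mathcal T_\chi$ of depth $D$. In it, each $y_v$ is the sum of the vectors of the children $v_1,\dots,v_r$. A node of stage $t$ belongs to $q^{D-t}$ of these trees. Writing $\mathbb E_\chi$ for the uniform average, the leader side thus costs at least
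$$\Omega|y^0|+\frac{Mq^D}{4r^2}\,\mathbb E_\chi\sum_{v\in\mathcal T_\chi}\phi_v.$$
Adding the rival side and comparing with the bound on $|n|$ gives
$$\mathbb E_\chi\sum_{v\in\mathcal T_\chi}\phi_v\le C\alpha^2\eta D.\tag{4}$$

For an internal node $v$ of $\mathcal T_\chi$, let $G_v=(m_{v_j}-m_v/r)_{j\in[r]}$. If $v$ is not frozen, the rule for the directions gives
$$\sum_jE_{v_j}=E_v-\eta G_v,$$
so $\eta|G_v|\le\phi_v+\sum_j\phi_{v_j}$. If $v$ is frozen, then $\eta|G_v|\le2\eta m_v\le2\phi_v$. Summing and using (4), we get $\mathbb E_\chi\sum_v|G_v|\le C\alpha^2D$.

The numbers $m_v/y_1^0$ at the bottom of $\mathcal T_\chi$ form a probability distribution. Let $H_\chi$ be its entropy. Any distribution $\pi$ on $[r]$ satisfies
$$\mathrm{KL}(\pi\|p^0)\le r\|\pi-p^0\|_2^2\le r|\pi-p^0|.$$
The chain rule and $y_1^0\ge1$ therefore give $D\log r-H_\chi\le r\sum_v|G_v|$. We now fix $\alpha$ so small that $\mathbb E_\chi H_\chi\ge D\log(r/2)$.

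At least $e^{H_\chi}$ bottom nodes of $\mathcal T_\chi$ have $m_v>0$, and different $\chi$ have disjoint sets of bottom nodes. Each such node contributes at least $M$ leaves, by Lemma 11(ii). By Jensen's inequality, the support of $n$ has at least
$$Mq^D(r/2)^D\ge M(r^2/4)^D\tag{5}$$
leaves.

### B.5 Making the tree regular

Replace each node with more than $\kappa$ children by a balanced tree of nodes of the same type with at most $\kappa$ children each. Insert one-child nodes so that levels alternate. This changes no evidence, and a node with $F$ children takes up at most $2\log_\kappa F+C$ levels.

A pin of stage $t$ starts at depth $2ht+O(1)$, and its bundles have at most $CMr^{D-t}D^{2r+2}$ leaves. A piece has at most $CMr^DD^{2r+3}$ far leaves. The depth is therefore at most $d$ whenever
$$\kappa^{d/2}\ge C_1Mr^DD^{2r+3}.\tag{6}$$
Extend all branches to depth $d$ with one-child nodes. Then fill in each missing child by a complete subtree. Give its leaves the mean $-\Lambda$ if it hangs from a max node, and $+\Lambda$ if it hangs from a min node.

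For large $\Lambda$ the values of the old nodes do not change. On $[f_2(\mu),f_1(\mu)]$, the new subtrees under parallel nodes supply no evidence. Those under series nodes can be given evidence $1$ at a total cost that vanishes as $\Lambda\to\infty$. So feasible allocations of the new instance restrict to feasible allocations of the old one, and $T^*$ grows by $o(1)$. For large $\Lambda$, the bound (5) thus holds for every $\epsilon$-optimal allocation of the regular instance, provided that $\epsilon\le\alpha^2\eta/2$.

Now choose
$$D=\min\Big\{\Big\lfloor\frac{\alpha^6}{4\epsilon^2}\Big\rfloor,\ \Big\lfloor\frac{(1-\gamma)d}{2h}\Big\rfloor\Big\}.$$
Suppose first that $D\ge D_0$. Then $\epsilon\le\alpha^2\eta/2$. Also $\kappa^{d/2}\ge r^{D/(1-\gamma)}$, so (6) holds for $M=1$. Take the largest $M$ that satisfies (6). By (5) and $r^\gamma\ge8$,
$$L_\epsilon(\mu)\ge\frac{\kappa^{d/2}(r/4)^D}{2C_1D^{2r+3}}\ge\kappa^{d/2}r^{(1-\gamma)D}.$$
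If the first term defines $D$, the last factor is at least $e^{\alpha^6/(4\epsilon^2)-1}$. Otherwise it is at least $\kappa^{(1/2-\gamma)d}/r$.

If $D<D_0$, then either $1/\epsilon$ or $d$ is bounded, and it suffices to show $L_\epsilon(\mu)\ge\kappa^{\lfloor d/2\rfloor}$. This holds for any instance, because a feasible allocation is positive on a whole proof set of the leader side. Theorem 4 follows. ∎

### B.6 Proof of Proposition 5

Let $\beta=2\log(1/\delta)$. The vectors $(N_i/\beta)_i$ have bounded means, so along some sequence $\delta\to0$ they converge in law to a random allocation $n$. By Fatou's lemma, $\mathbb E|n|\le(1+\epsilon)T^*(\mu)$, and $n$ almost surely has at most $m$ nonzero entries. It suffices to show that $n$ is almost surely feasible, since some realization is then $\epsilon$-optimal.

Fix an instance $\lambda$ whose best move is not 1. The log-likelihood ratio of $\mu$ to $\lambda$ at time $T$ is
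$$\mathcal L=\tfrac12\sum_iN_i(\mu_i-\lambda_i)^2+Y,$$
where $Y$ is a stopped martingale with $\mathbb E_\mu Y^2=O(\beta)$. For $\rho>0$, a change of measure gives
$$\mathbb P_\mu\big(\mathcal L\le(1-\rho)\beta/2\big)\le\mathbb P_\mu(J\ne1)+\delta^{\rho-1}\,\mathbb P_\lambda(J=1)\le\delta+\delta^\rho.$$
Since $Y/\beta\to0$ in probability, $\sum_in_i(\mu_i-\lambda_i)^2\ge1$ almost surely.

Such instances are dense among the vectors $\lambda$ in (1), as one sees by slightly raising all leaves under a best rival move. Taking a countable dense subset completes the proof. ∎

## Appendix C. Proofs for Section 4

We prove Theorem 6. We may assume that every parallel node has two children, since this can be arranged without changing evidence or proof sets. We may also assume that $n$ has the least cost subject to $A(n,k)\ge k/r$ for all $k$. Denote the root by $o$.

### C.1 Demands and prices

We assign to each node a nonnegative, nondecreasing *demand* $y_v\in\mathbb R^r$ with $y_v(k)\le A_v(n,k)$. Start with $y_o(k)=k/r$, and copy the demand to the children of a series node.

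At a parallel node $v$ with children $u,u'$, proceed through $k=1,\dots,r$, with all demands equal to zero at $k=0$. Choose
$$y_u(k)\in[y_u(k-1),A_u(n,k)],\qquad y_{u'}(k)\in[y_{u'}(k-1),A_{u'}(n,k)]$$
with sum $y_v(k)$. The intervals are nonempty because evidence is nondecreasing in $k$. The sum can be met because $y_v(k-1)\le y_v(k)\le A_u(n,k)+A_{u'}(n,k)$.

The allocation $n$ solves a linear program with one constraint $\sum_{i\in B}n_ia_i(k)\ge k/r$ for each $k$ and each cut $B$. Take an optimal dual solution. Let $\nu_v(k)$ be the total multiplier of the constraints $(k,B)$ in which $B$ contains a leaf below $v$. The *prices* $\nu_v\ge0$ have these properties:

- both children of a parallel node $v$ have price $\nu_v$;
- the prices of the children of a series node $v$ sum to $\nu_v$;
- $\langle\nu_i,a_i\rangle\le1$ at every leaf, and $\langle\nu_o,y_o\rangle=|n|$.

By induction, $\langle\nu_v,y_v\rangle$ is the sum of $\langle\nu_i,y_i\rangle$ over the leaves below $v$. Each term is at most $n_i$, and at the root the terms sum to $|n|$. So each term equals $n_i$, and $\langle\nu_v,y_v\rangle$ is the cost of $n$ below $v$. Since every entry of $y_o$ is at least $1/r$, we also have
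$$|\nu_o|\le r|n|.\tag{7}$$

Subtrees with zero demand carry no allocation. Delete them and contract the parallel nodes left with one child. For the remaining nodes put
$$X_v=y_v/y_v(r),\qquad S_v=\{k: X_u(k)\ge1/r\text{ for every $u$ on the path from $o$ to $v$, inclusive}\}.$$
Then $S_o=[r]$, and $r\in S_v$ for every $v$. The children of a series node have the same $X$ and $S$ as their parent. At a parallel node, $X_v$ lies on the segment between $X_u$ and $X_{u'}$.

Below $v$, the allocation $n/y_v(r)$ has evidence at least $X_v$ and cost $\langle\nu_v,X_v\rangle\le|\nu_v|$. Lemma 2 therefore gives:

> (∗) For $k\in S_v$, one unit of evidence at $k$ can be bought on a single proof set below $v$, at cost at most $r|\nu_v|$.

### C.2 The cost of narrow allocations

For an integer $j\ge0$ and $x\in\mathbb R^r$, let $g_v^j(x)$ be the least cost of an allocation below $v$ that has width at most $(r+2)^j|S_v|$ and evidence at least $x_k-2/r$ at every $k\in S_v$. This is a minimum of finitely many linear programs, so it is a Borel function of $x$.

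**Lemma 12.**

(a) $0\le g_v^j(x)\le r|\nu_v|\sum_{k\in S_v}(x_k-2/r)_+$.

(b) If $v$ is a series node, then $g_v^j\le\sum_ug_u^j$, where the sum is over its children.

(c) If $u$ is a child of a parallel node $v$, then $g_v^j(x)\le g_u^j(x)+r|\nu_v|\sum_{k\in S_v\setminus S_u}(x_k-2/r)_+$.

(d) For every centred Gaussian vector $\zeta$, $g_v^{j+1}(x)\le\mathbb E\,g_v^j(x+\zeta)$.

*Proof.* For (a), use (∗) once for each $k\in S_v$.

For (b), add the children's allocations. The union of one proof set from each child is a proof set of $v$, so the width of the sum is the largest of their widths.

For (c), start from the allocation for $u$ and use (∗) at $v$ for each $k\in S_v\setminus S_u$. The width is at most $(r+2)^j|S_u|+|S_v\setminus S_u|\le(r+2)^j|S_v|$.

For (d), the random vector $(x+\zeta,\,g_v^j(x+\zeta))\in\mathbb R^{r+1}$ is integrable by (a). Its mean thus lies in the convex hull of the graph of $g_v^j$. By Carathéodory's theorem, the mean is a convex combination of $r+2$ points of the graph. Take the same combination of the corresponding allocations. It has the required cost and width, and it has the required evidence because evidence is concave. ∎

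### C.3 The noise

Let $\Sigma=\sum_I\mathbf 1_I\mathbf 1_I^\top$, where $I$ ranges over the dyadic intervals of $[r]$, including the singletons. Then $\Sigma$ is positive definite and $\Sigma_{kk}=\ell$. Write $\|x\|^2=x^\top\Sigma^{-1}x$.

If $x=\sum_Iz_I\mathbf 1_I$, then $\|x\|^2\le\sum_Iz_I^2$. Each set $\{k,\dots,r\}$ is a disjoint union of at most $\ell$ dyadic intervals. Every nonnegative, nondecreasing $X$ with $X(r)=1$ is a convex combination of the indicators of these sets, and so satisfies $\|X\|^2\le\ell$.

Let $\sigma^2=1/(8r^2\ell^2)$. If $\xi\sim\mathcal N(0,\Gamma)$ with $\Gamma\preceq\sigma^2\Sigma$, then $\xi_k$ has variance at most $V=1/(8r^2\ell)$. Since $e^{-4\ell}\le(2r)^{-4}$,
$$\mathbb E(\xi_k-1/r)_+\le\sqrt V\,e^{-1/(2r^2V)}\le\frac{e^{-4\ell}}{2r}\le\frac1{2r^5}.\tag{8}$$
Define
$$U_v^j(X,\Gamma)=\mathbb E\,g_v^j(X+\xi),\qquad\Psi(X,t)=r^2e^{-t/(2\ell)}\Big(2-\frac{\|X\|^2}{\ell}\Big).$$

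In the next lemma, $t$ measures the variance left from the last advance split, and $j$ is the number of further advance splits allowed.

**Lemma 13.** Let $j\ge0$, $t\in[0,\sigma^2]$ and $t\Sigma\preceq\Gamma\preceq\sigma^2\Sigma$. Then for every node $v$, the inequality
$$U_v^j(X,\Gamma)\le\langle\nu_v,X\rangle+|\nu_v|\Big(\frac{|S_v|}{2r^4}+\Psi(X,j\sigma^2+t)\Big)\tag{9}$$
holds at $X=X_v$.

*Proof.* We use induction from the leaves, for all $(j,t,\Gamma)$ at once.

At a leaf $v$, allocate $n_v/y_v(r)$, which costs $\langle\nu_v,X_v\rangle$. For each $k\in S_v$, buy $(\xi_k-1/r)_+$ further units of evidence by (∗). Then (8) gives (9).

At a series node, sum (9) over the children and use Lemma 12(b).

Now let $v$ be parallel, with children $u,u'$. We prove (9) for $v$ at every point $X$ of the segment $[X_u,X_{u'}]$.

First let $X=X_u$. For $k\in S_v\setminus S_u$ we have $X_u(k)<1/r$. So Lemma 12(c) and (8) give
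$$U_v^j(X_u,\Gamma)\le U_u^j(X_u,\Gamma)+|\nu_v|\,\frac{|S_v\setminus S_u|}{2r^4}.$$
Since $\nu_u=\nu_v$, the hypothesis for $u$ gives (9). The other endpoint is symmetric. If $X_u=X_{u'}$, we are done.

Otherwise we treat the whole segment by induction on $j$. Let $z=(X_u-X_{u'})/\|X_u-X_{u'}\|$. Because $\|z\|=1$, we have $zz^\top\preceq\Sigma$. Let $(Z_s)$ be a standard real Brownian motion. Let $\tau$ be the minimum of $t$ and the first time at which $X+Z_sz$ is an endpoint of the segment. Put
$$X'=X+Z_\tau z,\qquad\Gamma'=\Gamma-\tau zz^\top,\qquad t'=t-\tau.$$
Then $t'\Sigma\preceq\Gamma'\preceq\sigma^2\Sigma$.

Take $\xi'\sim\mathcal N(0,\Gamma-tzz^\top)$, independent of $Z$. The vector $X+Z_tz+\xi'$ has law $\mathcal N(X,\Gamma)$. By the strong Markov property, its conditional law given the path up to time $\tau$ is $\mathcal N(X',\Gamma')$. Hence
$$U_v^j(X,\Gamma)=\mathbb E\,U_v^j(X',\Gamma').\tag{10}$$

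We claim that (9) holds for $(X',j,t',\Gamma')$ in every outcome. There are three cases.

- *$X'$ is an endpoint.* This was shown above.
- *$t'=0$ and $j\ge1$.* Lemma 12(d) with $\zeta\sim\mathcal N(0,\sigma^2\Sigma-\Gamma')$ gives $U_v^j(X',\Gamma')\le U_v^{j-1}(X',\sigma^2\Sigma)$. Apply (9) for $(X',j-1,\sigma^2,\sigma^2\Sigma)$, which has the same right-hand side.
- *$t'=0$ and $j=0$.* Use Lemma 12(a), $X'(k)\le1$ and (8). Each term of the sum in (a) has expectation at most $1$, so $U_v^0(X',\Gamma')\le r^2|\nu_v|\le|\nu_v|\Psi(X',0)$.

It remains to average. We have $\mathbb EX'=X$. With $t_0=j\sigma^2+t$, Itô's formula shows that $\Psi(X+Z_sz,\,t_0-s)$ has drift
$$r^2e^{-(t_0-s)/(2\ell)}\Big[\frac1{2\ell}\Big(2-\frac{\|X+Z_sz\|^2}\ell\Big)-\frac1\ell\Big]\le0.$$
This process is bounded up to time $\tau$, so $\mathbb E\Psi(X',t_0-\tau)\le\Psi(X,t_0)$. Together with (10), this proves (9). ∎

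### C.4 Proof of Theorem 6

Let $R=64r^2\ell^4$, so that $R\sigma^2=8\ell^2$. Apply Lemma 12(d) at the root, where $X_o=y_o$. Then apply Lemma 13 with $j=R-1$ and $t=\sigma^2$, followed by (7):
$$g_o^R(y_o)\le U_o^{R-1}(y_o,\sigma^2\Sigma)\le|n|+r|n|\Big(\frac1{2r^3}+2r^2e^{-4\ell}\Big)\le\Big(1+\frac1r\Big)|n|.$$
An allocation that attains $g_o^R(y_o)$ has all the required properties. ∎

## Appendix D. Proofs for Section 5

**Proof of Theorem 7.** Let $n$ be optimal. The function $A(n,\cdot)$ is continuous and nonincreasing. It vanishes at $f_1(\mu)$ and is at least $1$ at $f_2(\mu)$. So there are $\theta_0>\theta_1>\dots>\theta_r$ with $A(n,\theta_k)=k/r$. By Lemma 1, $A'(n,\theta_{r-k})\ge k/r$.

Apply Theorem 6 to the leader side with efficiencies $a_i(\theta_k)$, and to the rival side with efficiencies $a_i(\theta_{r-k})$. Both are nondecreasing in $k$. The combined allocation $\tilde n$ has width at most $W(\epsilon)$ and cost at most $(1+1/r)T^*(\mu)$. For $0\le k\le r$ it satisfies
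$$A(\tilde n,\theta_k)\ge\frac{k-2}r,\qquad A'(\tilde n,\theta_k)\ge\frac{r-k-2}r.$$
For $\theta\in[\theta_{k+1},\theta_k]$, monotonicity gives
$$A(\tilde n,\theta)+A'(\tilde n,\theta)\ge A(\tilde n,\theta_k)+A'(\tilde n,\theta_{k+1})\ge1-5/r.$$
Outside $[\theta_r,\theta_0]$, one of the two terms is already at least $1-2/r$. Hence $\tilde n/(1-5/r)$ is feasible. It is $\epsilon$-optimal because $(r+1)/(r-5)\le1+\epsilon$. ∎

**Proof of Proposition 8.** Write $\|x\|_*^2=\sum_iN_i'x_i^2$. Given Step 1, $\|\hat\mu-\mu\|_*^2$ is a chi-squared variable with at most $L$ degrees of freedom. Step 3 returns a wrong move only if this variable exceeds $\beta'$, which has probability at most $\delta/2$.

Each $f_j$ is 1-Lipschitz in the supremum norm. Gaussian tail bounds and a union bound then show that Step 4 errs with probability at most $\delta/2$ and stops almost surely. They also show that it takes $O(\beta)$ samples in expectation when it is reached. Here and below, $\mu$ is fixed and $\delta\to0$. In particular, the learner is admissible.

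We have $\beta'/\beta\to1$, and Step 1 takes $o(\beta)$ samples. The event $\mathcal E=\{\|\tilde\mu-\mu\|_\infty\le\beta^{-1/5}\}$ fails with probability at most $2L\exp(-\beta^{1/10}/2)$. Step 3 never takes more than $O(\beta^2)$ samples, so the complement of $\mathcal E$ contributes $o(1)$ to $\mathbb ET$.

On $\mathcal E$ and for small $\delta$, we have $J=1$. By Theorem 7 and Lemma 3, $|n|\le(1+\epsilon+o(1))T^*(\mu)$. So Step 3 is run, and it takes at most $(1+\epsilon+o(1))T^*(\mu)\beta$ samples. For each $\lambda$ considered in that step,
$$\|\hat\mu-\lambda\|_*\ge\|\tilde\mu-\lambda\|_*-\|\tilde\mu-\mu\|_*-\|\hat\mu-\mu\|_*\ge(1+\beta^{-1/8})\sqrt{\beta'}-O(\beta^{3/10})-\|\hat\mu-\mu\|_*.$$
Since $3/8>3/10$, the right side exceeds $\sqrt{\beta'}$ with probability $1-o(1)$. Step 4 therefore contributes $o(\beta)$ samples in expectation. ∎

## Appendix E. Proofs for Section 6

**Proof of Proposition 10.** We use a theorem of Erdős and Hajnal (1966): for all $s,g\ge2$ there is an $s$-uniform hypergraph with no cycle of length at most $g$ in which every set of at least half of the vertices contains an edge. Take $g=ws$, and let $V$ be the vertex set.

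After move 1, the maximizer picks an edge and the minimizer then picks one of its vertices. The vertices are terminal states of mean $1$. Move 2 leads to a further terminal state, labelled $0$, of mean $0$. A critical set consists of one edge and state $0$.

Put $4/|V|$ on each vertex and $2$ on state $0$. If $f_1(\lambda)\le\lambda_0$, the set $\{i\in V:\lambda_i\le\lambda_0\}$ meets every edge, and so contains more than half of $V$. The sum in (1) is then at least $2(1-\lambda_0)_+^2+2\lambda_0^2\ge1$. Thus $T^*(\mu)\le6$.

Now let $n$ be feasible with width at most $w$, and let $S$ be its support within $V$. Since $|S|\le g$, the edges contained in $S$ form no cycle. Hence $S$ can be coloured with $s$ colours so that each of these edges has every colour.

Fix a colour. Obtain $\lambda$ from $\mu$ by setting to zero the vertices of that colour and the vertices outside $S$. Every edge then contains a zero, so $f_1(\lambda)=f_2(\lambda)=0$. By (1), the colour class receives a total allocation of at least $1$. Summing over the colours gives $|n|\ge s$. ∎

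## References

- R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14(3), 2011.
- C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.
- P. Erdős and A. Hajnal. On chromatic number of graphs and set-systems. *Acta Mathematica Academiae Scientiarum Hungaricae*, 17, 1966.
- A. Garivier, E. Kaufmann, and W. M. Koolen. Maximin action identification: A new bandit framework for games. In *COLT*, 2016.
- R. Huang, M. M. Ajallooeian, C. Szepesvári, and M. Müller. Structured best arm identification with fixed confidence. arXiv:1706.05198, 2017.
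- Z. Karnin. Verification based solution for structured MAB problems. In *NIPS*, 2016.
- E. Kaufmann and W. M. Koolen. Monte-Carlo tree search by best arm identification. In *NIPS*, 2017.
- D. E. Knuth and R. W. Moore. An analysis of alpha-beta pruning. *Artificial Intelligence*, 6(4), 1975.
- S. Nameki, A. Nakamura, J. Komiyama, and K. Tabata. An efficient algorithm for thresholding Monte Carlo tree search. arXiv:2601.22600, 2026.
- K. Teraoka, K. Hatano, and E. Takimoto. Efficient sampling method for Monte Carlo tree search problem. *IEICE Transactions on Information and Systems*, E97-D(3), 2014.
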